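# A Tight Cubic Bound on the Service Order of a Communication-Free Multi-Agent Controller under Local Temporal Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the communication-free controller of Guo, Tumova and Dimarogonas, each unfinished agent pulls a connected planar team toward its own next goal, and the dynamics decide who is served. We determine how bad the resulting order can be for finite plans. An order is measured by the length of the polygon through the goal centers. The $N$ agents start together and the design parameter $\varepsilon$ is sufficiently small. The worst-case ratio to the best order is $\Theta(N^3)$, whatever the number of goals, and $\Theta(N)$ if each agent has one goal. Both lower bounds hold for almost every instance in an open set, once the goal regions are small enough. They also bound the distance travelled. Unequal gains reduce the ratio for arbitrary finite plans to $O(N)$, still without communication, at the expense of speed.

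**Keywords:** Multi-Agent Systems; Potential Fields; LTL; Competitive Analysis; Newton Flow.

## 1. Introduction

Agents that have separate temporal logic tasks but must stay close to each other have to take turns. The turns can be assigned explicitly, through leader selection [2] or priorities [3]. Guo, Tumova and Dimarogonas [1] proposed a scheme for co-safe tasks in which no turns are assigned. All unfinished agents pull at once, and the goal potential is shaped so that the team reaches one of the goals instead of a compromise. Their controller therefore also acts as a scheduler. Their analysis concerns task completion, and to our knowledge the quality of the schedule has not been studied.

Explicit schedulers give a point of comparison. Interleaving $N$ request sequences for one server is the $k$-client problem of Alborzi et al. [4], where serving the nearest current request is within a factor $2N-1$ of optimal. With one request per client this is the nearest-neighbor tour, which is within a factor $O(\log N)$ [5]. One might expect a force that decays with distance to behave similarly.

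The goal potential of [1] has a logarithmic tail, so the team approximately follows the Newton flow [6] of the polynomial whose roots are the current goals. Roy [7] bounds the length of one such orbit in terms of the radius of the whole root set. This gives no ratio independent of the number of goals. Holden, Peres and Zhai [8] follow a logarithmic flow on the sphere and delete each point reached, with random points and a fresh random start at each step. In our setting the points are arbitrary, and each step starts where the last one ended.

Here we show that the controller can be much worse than the nearest-goal rule. For a common start and small $\varepsilon$, our contributions are as follows.

- Its schedule is at most $10N^3$ times longer than the best one (Theorem 4).
- With small goal regions, the exponent 3 is attained (Theorem 9). The main ingredient is a polynomial of degree $O(m)$ with two long Newton orbits, each starting within $O(m^{-2})$ of the end of the other.
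- With geometrically decreasing gains, the ratio is at most $8N$ (Theorem 10).
- With one goal per agent, the worst ratio lies between $N/2\pi$ and $N$. The lower bound, again for small regions, already occurs near regular $2^k$-gons (Theorem 11).

Several tools are classical. Radial projection of roots is a standard device, and Markov-type inequalities on plane continua are treated in [9]. The kernel product in Lemma 5 follows Ingham's construction and the theory of fast decreasing polynomials [10]. The factorization in Sec. 5 is the known binary structure of Leja sequences on the disc [11].

Sec. 2 recalls the Newton flow and Sec. 3 states the problem. Sec. 4 treats general plans, Sec. 5 treats one goal per agent, and Sec. 6 concludes.

## 2. Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$. The *Newton flow* of a nonconstant polynomial $P$ is taken in the form $\dot z=-P(z)\overline{P'(z)}$. Away from the roots $g_1,\dots,g_n$, it has the same oriented orbits as the field
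$$v(z)=-\overline{P'(z)/P(z)}=-\sum_{j} 1/\overline{(z-g_j)}.$$
We write $z\rightsquigarrow g$ if the orbit from $z$ converges to a simple root $g$. Since $\frac{d}{dt}P=-|P'|^2P$ and simple roots are exponentially stable, the following standard facts hold.

- **(N1)** If $P(z(0))\ne0$, then $P(z(t))/P(z(0))\in(0,1]$ for $t\geq 0$. Every orbit converges to a zero of $PP'$.
- **(N2)** The relation $z\rightsquigarrow g$ persists when $z$ is slightly perturbed and $P$ is slightly perturbed uniformly on compact sets, with $g$ replaced by the nearby root.
- **(N3)** Suppose $P$ maps an arc from $z$ to $g$ homeomorphically onto the segment from $P(z)$ to $0$, and $P'\neq0$ on the arc. Then $z\rightsquigarrow g$.

We also use Markov's inequality [12]: a real polynomial $Q$ of degree $n$ satisfies $|Q'(0)|\le (2n^2/R)\max_{[0,R]}|Q|$.

## 3. Problem Formulation

### 3.1 Agent Dynamics and Network Structure

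There are $N\geq2$ agents with dynamics $\dot x_i=u_i$ and sensing radius $r$. They all start at one point $c_0$, so the neighbor graph is initially complete. An edge is kept while its length is less than $r$. Let $\mathcal N_a$ be the set of active agents and $g_i$ the current goal center of $i\in\mathcal N_a$. Put $p_i=x_i-g_i$ and $x_{ij}=x_i-x_j$. Active and passive agents respectively apply
$$u_i=-\kappa_id_ip_i-\sum_{j}h_{ij}x_{ij},\qquad u_i=-\sum_jh_{ij}x_{ij},$$
where the sums run over neighbors and
$$d_i=\frac{\varepsilon^3}{(|p_i|^2+\varepsilon)^2}+\frac{\varepsilon^2}{2(|p_i|^2+\varepsilon)},\qquad h_{ij}=\frac{r^2}{(r^2-|x_{ij}|^2)^2}.$$
The controller of [1] has all gains $\kappa_i=1$. We assume this unless stated otherwise.

### 3.2 Task Specifications

An *instance* consists of $c_0$ and a finite plan $c_{i1},\dots,c_{ik_i}$ for each agent, with $k_i\geq1$. The goal regions are closed discs of radius $\rho$ about these points. Such a plan arises from the co-safe formula $\Diamond(\sigma_{i1}\wedge\Diamond(\sigma_{i2}\wedge\cdots))$.

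Set $c_{i0}=c_0$. We require $|c_{ik}-c_{i,k-1}|>2\rho$ for all $i,k$. Our lower-bound instances have pairwise disjoint regions, as assumed in [1].

We use the co-safe protocol of [1]. All agents start active. When $|p_i|\le\rho$, the goal $g_i$ is *served*, and agent $i$ takes its next goal or, if there is none, becomes passive. Simultaneous services are ordered arbitrarily. A *leg* is the time interval from the start or a service to the next service.

### 3.3 Problem Statement

**Definition 1.** A *schedule* is an interleaving of the plans. Its *length* is that of the polygon from $c_0$ through the goal centers in this order. We write OPT for the least length, and SCH for the length of the schedule produced by the closed loop. If the run does not finish, SCH counts the goals that are served.

A team moving as one point can realize every schedule without violating a distance constraint. Let $L_i=\sum_k|c_{ik}-c_{i,k-1}|$ and $L=\sum_iL_i$. The triangle inequality gives
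$$L/N\le\max_iL_i\le \mathrm{OPT}\le 2L, \tag{1}$$
where the last bound comes from executing the plans one after another.

**Problem 1.** Determine the worst-case order of $\mathrm{SCH}/\mathrm{OPT}$ as a function of $N$, for small $\varepsilon$.

## 4. Solution

We first reduce the closed loop to the Newton flow. We then prove the upper bound, construct matching instances, and change the gains. The convergence theorem of [1] is not used.

### 4.1 Reduction to the Newton Flow

Let $z=\frac1N\sum_i x_i$ be the centroid and $P(z)=\prod_{i\in\mathcal N_a}(z-g_i)$. In the next lemma, the implied constants and the threshold on $\varepsilon$ depend only on $N,r,\rho$.

**Lemma 1.** *Let $\kappa_i\in(0,1]$ and let $\varepsilon$ be sufficiently small.*

*(I) The graph stays complete, and $|x_i-z|\le r^2\varepsilon^{3/2}\le\rho/4$ at all times.*

*(II) Between services,*
$$\dot z=-\frac{\varepsilon^2}{2N}\Big(\sum_{i\in\mathcal N_a}\frac{\kappa_i}{\overline{z-g_i}}+O(\varepsilon)\Big).$$

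*(III) If all $\kappa_i=1$, then $|P(z(t))|\le2|P(z(t_0))|$ throughout a leg of positive duration starting at $t_0$.*

*Proof.* (I) Since $|p|/(|p|^2+\varepsilon)\le1/(2\sqrt\varepsilon)$, we have $|d_ip_i|\le\varepsilon^{3/2}$. Put $Y^2=\sum_i|x_i-z|^2$. While the graph is complete, $h_{ij}\geq r^{-2}$ and $\sum_{i<j}|x_{ij}|^2=NY^2$ give
$$\tfrac12\tfrac{d}{dt}Y^2\le-Nr^{-2}Y^2+\sqrt N\varepsilon^{3/2}Y.$$
As $Y(0)=0$, it follows that $Y\le r^2\varepsilon^{3/2}/\sqrt N$. For small $\varepsilon$ all distances then stay below $r/2$, so no edge is lost.

(II) The interaction terms cancel in $\dot z$. Between services, $|p_i|\geq\rho$ for all active agents. By (I), $d_ip_i=\frac{\varepsilon^2}2\big(1/\overline{(z-g_i)}+O(\varepsilon)\big)$.

(III) During a leg the closed loop is the gradient descent of the potential of [1],
$$V=\sum_{i<j}\frac{|x_{ij}|^2}{2(r^2-|x_{ij}|^2)}+\sum_{i\in\mathcal N_a}\Big(\frac{\varepsilon^2|p_i|^2}{2(|p_i|^2+\varepsilon)}+\frac{\varepsilon^2}4\ln(|p_i|^2+\varepsilon)\Big).$$
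The first sum is $O(\varepsilon^3)$ by (I). Hence $V=\frac{\varepsilon^2}2\big(|\mathcal N_a|+\ln|P(z)|+O(\varepsilon)\big)$. Since $V$ does not increase, $\ln|P(z)|$ increases by at most $O(\varepsilon)$. ∎

**Definition 2.** The *ideal run* starts at $c_0$. In each *step* it follows the Newton flow of the current $P$ to a simple root, serves that goal, and updates $P$. It stops if the orbit does not converge to a simple root. An instance is *regular* if all its points are distinct and its ideal run serves every goal.

**Lemma 2.** *(I) For fixed plan sizes, almost every instance is regular.*

*(II) Fix a regular instance and $r>0$. For every sufficiently small $\rho$, and then every sufficiently small $\varepsilon$, the closed loop serves all goals in the order of the ideal run.*

*Proof.* (I) Assume the points are distinct. By (N1), a step from $u$ can fail only if $P(u)\in\mathbb R\,P(w)$ for a critical point $w$ with $P(w)\neq0$. Here $u$ is a point of the instance, and the roots of $P$ are other points of the instance. For fixed roots, this confines $u$ to a null set. There are finitely many choices of these points, so Fubini's theorem applies.

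(II) Consider a step $u\rightsquigarrow g$. Choose a closed disc about $u$ inside the basin of $g$. The forward orbits of this disc, together with $g$, form a compact set containing no other root. Take $\rho$ so small that, in every step, this disc has radius greater than $2\rho$ and does not meet the region of $g$, and the compact set is at distance greater than $4\rho$ from the other roots.

By induction and Lemma 1(I), the corresponding leg starts with $z$ in the disc. In the time variable $\varepsilon^2t/(2N)$, the centroid has velocity $v(z)+O(\varepsilon)$. The orbits of $v$ from the disc reach the circle $|z-g|=\rho/4$ in bounded time, and $v$ is Lipschitz near these orbit segments. By Gronwall's inequality, for small $\varepsilon$ the centroid stays within $\rho/4$ of such a segment until a service occurs. Thus $g$ is served, and no other goal is served first. ∎

### 4.2 Upper Bound

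The team need not go to the nearest goal. The next lemma limits how much farther it can go.

**Lemma 3.** *Let $P$ have roots $g_1,\dots,g_n$, and let $P(z_0)\ne0$. If $|P|\le2|P(z_0)|$ on a connected set $C\ni z_0$, then*
$$|z-z_0|\le4n^2\min_j|z_0-g_j|\qquad\text{for all }z\in C.$$

*Proof.* Put $r_j=|z_0-g_j|$, $Q(s)=\prod_j(1-s/r_j)$ and $R=|z-z_0|$, and assume $R>0$. Every $s\in[0,R]$ equals $|w-z_0|$ for some $w\in C$. Since $|r_j-s|\le|w-g_j|$, we get $|Q(s)|\le|P(w)/P(z_0)|\le2$. Markov's inequality yields $\sum_j1/r_j=|Q'(0)|\le4n^2/R$. ∎

**Theorem 4.** *There is $\varepsilon_1(N,r,\rho)>0$ such that, for $\varepsilon<\varepsilon_1$, every instance of Sec. 3 satisfies*
$$\mathrm{SCH}\le10N^2L\le10N^3\,\mathrm{OPT}.$$

*Proof.* Suppose a leg starts when agent $i$ is served at $c$ and takes a next goal $c'$. Put $\ell=|c-c'|>2\rho$. At that time the centroid $z_0$ is within $2\rho$ of $c$, so $|z_0-c'|\le2\ell$. By Lemmas 1(III) and 3, the centroid stays within $8N^2\ell$ of $z_0$ during the leg. This also holds trivially if the leg has zero duration.

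The next goal served is therefore within $8N^2\ell+4\rho\le(8N^2+2)\ell$ of $c$. Each segment of each plan is charged at most once, so these legs contribute at most $(8N^2+2)L$.

The remaining legs are the first one and those following the completion of a plan. There are at most $N$ of them. Each contributes at most $2L$, because every goal is within $L$ of $c_0$. Finally, $8N^2+2+2N\le10N^2$, and (1) gives the second inequality. ∎

### 4.3 Lower Bound

To match Theorem 4, the loss in Lemma 3 must occur over and over, while the plans themselves remain short. We arrange for the team to shuttle between two distant places, at each of which one agent makes only tiny moves.

#### 4.3.1 A Shuttle Polynomial

This part concerns polynomials only. Fix an integer $J\geq2$, write $w=x+\mathrm iy$, and define
$$\tau_j=16^{-j},\qquad \eta=\tau_J,\qquad \omega(x)=\tfrac1{16}x^{3/4}\eta^{1/4},$$
$$\Lambda=\{w:\ 0<x\le\tfrac12,\ |y|\le\omega(x)\}.$$

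**Lemma 5.** *For $0\le j\le J$ there is a real polynomial $E_j$ of degree at most $8\cdot4^j$ such that $E_j(-\tau_j)=1$ and $|E_j|\le\frac12$ on $\Lambda$.*

*Proof.* With $w=\sin^2\theta$, the Fejér kernel
$$F_k(w)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2=\prod_{\nu=1}^{k-1}\Big(1-\frac{w}{\sin^2(\nu\pi/k)}\Big)$$
is a real polynomial with $F_k'(0)=-(k^2-1)/3$. The two expressions give
$$|F_k(w)|\le e^{2k|\operatorname{Im}\theta|}\min\Big\{1,\frac1{k^2|w|}\Big\},\qquad F_k(-\tau)\geq1+\frac{(k^2-1)\tau}3\quad(\tau\geq0).$$
Set
$$H=\prod_{l=0}^{j}\big(F_{4^{j+1-l}}\big)^{2^l}.$$
Its degree is at most $\sum_l2^l4^{j+1-l}\le8\cdot4^j$. Every factor is at least 1 at $-\tau_j$, and the factor $l=0$ is at least 6 there. Thus $H(-\tau_j)\geq6$.

Let $w\in\Lambda$ and $X=x/\tau_j$. On the vertical segment from $x$ to $w$, the branch $\theta=\arcsin\sqrt w$ satisfies $|d\theta/dw|=\frac12|w(1-w)|^{-1/2}\le x^{-1/2}$. It is real at $x$. Since $\eta\le\tau_j$,
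$$|\operatorname{Im}\theta|\le\tfrac1{16}(x\tau_j)^{1/4}=\tfrac1{16}4^{-j}X^{1/4}.$$
The exponential factors in the bound for $|H(w)|$ therefore multiply to at most $\exp(X^{1/4})$.

If $X<1$, this gives $|H(w)|\le e$. Otherwise choose $l$ with $16^l\le X<16^{l+1}$. Then $l\le j$, and $k=4^{j+1-l}$ satisfies $k^2|w|\geq16$. The minimum in the $l$-th factor contributes at most $16^{-2^l}\le4^{-X^{1/4}}$, so $|H(w)|\le1$.

Hence $E_j=H/H(-\tau_j)$ has the required properties. ∎

The next lemma produces a hairpin, that is, a long arc with nearly coincident ends on which a polynomial is monotone.

**Lemma 6.** *There are a real polynomial $\Psi$ of degree at most $2^{18}4^J$, a point $w_*$ with $\operatorname{Im}w_*>0$ and $|w_*|\le\frac98\eta$, and an arc $\Gamma$ from $w_*$ to $\bar w_*$ with the following properties.*

*(I) $\Gamma$ meets the real axis only at $\frac14$.*

*(II) $\Psi'\ne0$ on $\Gamma$, and $\Psi$ maps $\Gamma$ homeomorphically onto a line segment.*

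*Proof.* Put $\mu_j=2^{J-j}=(\tau_j/\eta)^{1/4}$ and $\nu_j=2(J-j)+12$. Define
$$G(w)=\prod_{j=0}^J\Big(\frac{1-E_j(w)^{\nu_j}}{w+\tau_j}\Big)^{\mu_j},\qquad \Psi(w)=G(w)^{1024}\big(\tfrac14-w\big).$$
Since $E_j(-\tau_j)=1$, both are real polynomials. Moreover,
$$\deg G\le8\cdot4^J\sum_{k\geq0}(2k+12)2^{-k}=224\cdot4^J,$$
which gives the bound on $\deg\Psi$.

On $\Lambda$, the polynomial $G$ has no zeros, and
$$\log G=-\sum_j\mu_j\log(w+\tau_j)+\psi,\qquad\psi=\sum_j\mu_j\log(1-E_j^{\nu_j}).$$
This branch is real for real $w$. Lemma 5 gives $|\psi|\le\sum_{k\geq0}2^k\cdot2\cdot2^{-2k-12}=2^{-10}$.

Now let $\eta\le x\le\frac14$ and $|y|\le\omega(x)/2$. Since $\omega(x)\le x/16$, the disc of radius $\omega(x)/4$ about $w$ lies in $\Lambda$. Cauchy's estimate gives $|\psi'(w)|\le1/(256\,\omega(x))$.

All the numbers $1/(w+\tau_j)$ have positive real part. For the index $j$ with $\tau_j\le x<16\tau_j$,
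$$\mu_j\operatorname{Re}\frac1{w+\tau_j}\geq\frac12\Big(\frac x\eta\Big)^{1/4}\frac1{4x}=\frac1{128\,\omega(x)}.$$
Consequently $\operatorname{Re}(G'/G)\le-1/(256\,\omega(x))$.

For $x<\frac14$ it follows that $\partial_y\arg\Psi=\operatorname{Re}(\Psi'/\Psi)<0$. Integrating from $y=0$, where $\arg\Psi=0$, we obtain
$$-\arg\Psi(x+\mathrm iy)\geq\frac{4y}{\omega(x)}+\arctan\frac{y}{1/4-x},\qquad0\le y\le\frac{\omega(x)}2. \tag{2}$$
At $y=\omega(x)/2$ the right side exceeds $\pi/2$. So for each $x\in[\eta,\frac14)$ there is a unique $y(x)\in(0,\omega(x)/2)$ at which $\arg\Psi=-\pi/2$. The function $y(x)$ is smooth by the implicit function theorem. By (2), $y(x)\to0$ as $x\to\frac14$.

On the graph of $y$, the values of $\Psi$ are negative imaginary and $\Psi'\neq0$. Thus $|\Psi|$ is strictly monotone along the graph. It tends to $0$ at the endpoint $\frac14$, which is a simple root of $\Psi$.

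Let $w_*=\eta+\mathrm iy(\eta)$, and note that $y(\eta)<\eta/32$. Let $\Gamma$ consist of the graph, the point $\frac14$, and the mirror image of the graph. Since $\Psi$ is real, it maps $\Gamma$ homeomorphically onto the imaginary segment from $\Psi(w_*)$ to $-\Psi(w_*)$. ∎

A double cover turns the hairpin into two orbits running in opposite directions.

**Lemma 7.** *There are a polynomial $S$ of degree at most $2^{19}4^J$ and points $a,b$ with $S(a)=S(-a)\ne0$ such that, for the Newton flow of $S$,*
$$a\rightsquigarrow b,\qquad -a\rightsquigarrow-b,\qquad|a-b|\geq1,\qquad0<|a+b|\le18\cdot16^{-J}.$$

*Proof.* Set $S(z)=\Psi\big((1-z^2)/8\big)-\Psi(\bar w_*)$. On $\Gamma$, the function $1-8w$ avoids $[0,\infty)$. Its square root with positive imaginary part therefore maps $\Gamma$ onto an arc from a point $a$ to a point $b$.

Here $a^2=1-8w_*$ with $\operatorname{Re}a<0$, and $b^2=1-8\bar w_*$ with $\operatorname{Re}b>0$. Thus $|a+1|\le9\eta$ and $|b-1|\le9\eta$. Also $\operatorname{Im}(a+b)>0$. This proves the distance bounds.

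The arc avoids $0$, so $S'\neq0$ on it. By Lemma 6, $S$ maps it homeomorphically onto the segment from $S(a)\neq0$ to $S(b)=0$. Then (N3) gives $a\rightsquigarrow b$. Since $S$ is even, $-a\rightsquigarrow-b$. ∎

#### 4.3.2 Construction of the Plans

**Lemma 8.** *Let $g$ be a simple root of a polynomial $P$ of degree at most $N$, with all other roots at distance at least $\Delta$ from $g$. If $|z-g|<\Delta/N$, then $z\rightsquigarrow g$.*

*Proof.* In the punctured disc $0<|z-g|<\Delta/N$,
$$\operatorname{Re}\frac{(z-g)P'(z)}{P(z)}\geq1-(N-1)\frac{|z-g|}{\Delta-|z-g|}>0.$$
Hence $|z-g|$ decreases along orbits, and the disc contains no equilibrium other than $g$. ∎

This lemma gives two ways to direct an ideal run. Both apply to an agent that has just been served.

- *Escort.* Take a polygonal path from the present position that avoids the current goals of the other agents. If sufficiently dense points of the path are inserted into the agent's plan, they are served consecutively.
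- *Hand-over.* Let $g$ be the current goal of exactly one other agent. The first agent escorts the team to a point very close to $g$. It then finishes or takes a prescribed next goal different from $g$. The next goal served is $g$.

**Theorem 9.** *For every $N\geq2^{24}$ there is a nonempty open set of instances, almost all of which have the following property. Given $r>0$, for every sufficiently small $\rho$ and then every sufficiently small $\varepsilon$, the closed loop serves all goals and*
$$\mathrm{SCH}>2^{-52}N^3\,\mathrm{OPT}\geq2^{-52}N^2L.$$
*Every agent also travels farther than $2^{-52}N^3\,\mathrm{OPT}$.*

*Proof.* We first allow goals to coincide and work with the ideal run.

*The agents.* Take the largest $J$ with $2^{19}4^J\le N/2$. Then $J\geq2$ and $4^J>2^{-22}N$. Let $S,a,b$ be as in Lemma 7, and put $n=\deg S$.

Give $n-2$ agents one goal each, at the roots of $S$ other than $\pm b$, counted with multiplicity. From the other agents form $M\geq N/4$ pairs $(A_j,B_j)$. Their first goals, and the single goal of a possible leftover agent, are distinct *parking points* far from the origin.

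For any subset of the parking points $q$, the polynomial $S(z)\prod_q(1-z/q)$ tends to $S$ locally uniformly as these points tend to infinity. By (N2), we can fix them so far away that $a\rightsquigarrow b$ and $-a\rightsquigarrow-b$ hold for all these polynomials.

Choose a polygonal path $\gamma$ from $b$ to $-a$ of length at most $2|a+b|$. We may require it to avoid the parking points and their negatives, and to meet no root of $S$ except its starting point. Fix a subdivision of $\gamma$ fine enough for escorting along both $\gamma$ and $-\gamma$.

*The plans.* Put $c_0$ so close to the parking point of $A_1$ that this goal is served first. Let $K\geq1$. Phase $j$ begins when the parking point of $A_j$ is served, and proceeds as follows.

1. $A_j$ hands over to $B_j$ and takes the goal $b$.
2. $B_j$ escorts the team to $a$ and takes the goal $-b$.
3. The following cycle is repeated $K$ times. The team flows from $a$ to $b$. Agent $A_j$ escorts it along $\gamma$ to $-a$ and takes the goal $b$ again. The team flows from $-a$ to $-b$. Agent $B_j$ escorts it along $-\gamma$ to $a$ and takes the goal $-b$ again.
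4. The team flows to $b$. Agent $A_j$ hands over to $B_j$ and finishes. Then $B_j$ hands over to $A_{j+1}$, if $j<M$, and finishes.

Whenever the team starts a flow from $a$ or $-a$ in items 3 and 4, the current goals are exactly the roots of $S$ and the parking points not yet served. So these flows end as stated. The other steps are justified by Lemma 8. The $M$ phases thus have total length at least $2KM|a-b|\geq2KM$.

*The optimum.* The plan of $A_j$ consists of a prefix, $K$ copies of a loop, and a suffix. The prefix and suffix do not depend on $K$. The loop has length at most $3|a+b|$ and is the same for all $j$. The same statements hold for the agents $B_j$.

A schedule can serve all prefixes first, then the loops of all $A_j$ in lockstep, then the loops of all $B_j$ in lockstep, and then everything else. Hence $\mathrm{OPT}\le C_0+6K|a+b|$, with $C_0$ independent of $K$. Now
$$\lim_{K\to\infty}\frac{2KM}{C_0+6K|a+b|}=\frac M{3|a+b|}\geq\frac{N\,16^J}{216}>2^{-52}N^3.$$
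Fix $K$ for which the fraction on the left exceeds $2^{-52}N^3$.

*Perturbation.* The phases consist of finitely many steps, each ending at a simple root. By (N2), all nearby instances begin with the same steps. The length of these steps and OPT depend continuously on the instance. The strict inequality therefore holds on an open set.

Almost every instance in this set is regular, and Lemma 2(II) transfers the inequality to the closed loop. The comparison with $L$ follows from (1).

At each service, every agent is within $2\rho$ of the goal center. Its path length is thus at least SCH minus $4\rho$ times the number of goals. This proves the last claim for small $\rho$. ∎

**Remark 1.** Theorems 4 and 9 show that the worst-case orders of $\mathrm{SCH}/L$ and $\mathrm{SCH}/\mathrm{OPT}$ are exactly $N^2$ and $N^3$. The constants in Theorem 9 are not optimized, and the theorem says nothing useful about small teams. The permitted $\rho$ and $\varepsilon$ depend on the instance.

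### 4.4 Graded Gains

The factor $N^2$ is not forced by the absence of communication. It disappears if priorities, in the spirit of [3], are encoded in the gains.

**Theorem 10.** *Let $D>2\rho$ and $\kappa_i=(\rho/10D)^{i-1}$. There is $\varepsilon_2(N,r,\rho,D)>0$ such that the following holds for $\varepsilon<\varepsilon_2$. On every instance of diameter at most $D$, all goals are served, the centroid travels at most $6L$, and*
$$\mathrm{SCH}\le8L\le8N\,\mathrm{OPT}.$$

*Proof.* Let $m$ be the least active index. Between services, $|z-g_i|\geq\rho/2$ for all active $i$. Since $\rho/10D<1/20$, the terms with $i>m$ in Lemma 1(II) have total modulus at most $4\kappa_m/(19D)$. Together with the error term they amount to at most $\kappa_m/(4D)$, for small $\varepsilon$.

While $|z-g_m|\le2D$, the term $i=m$ has modulus at least $\kappa_m/(2D)$. The speed of the centroid is then bounded below, and its direction is within $\pi/6$ of $g_m-z$. So $|z-g_m|$ decreases by at least $\sqrt3/2$ per unit of path length.

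Divide the run into stages on which $m$ and $g_m$ are constant. Each stage starts within $2\rho$ of a point of the instance, and hence with $|z-g_m|\le2D$. It therefore ends in finite time.

Consider the values of $|z-g_m|$ at the starts of the stages. If $m$ is unchanged, the value is at most twice the corresponding plan segment. These values sum to at most $2L$. If $m$ changes to $m'$, the value is at most $L_m+L_{m'}+2\rho$. These values and that of the first stage sum to at most $2L+2\rho N\le3L$.

The path length is thus at most $10L/\sqrt3<6L$. Replacing the centroid positions at the services by the goal centers adds at most $4\rho$ per goal, and so at most $2L$ in total. ∎

The last agents have exponentially small gains, so Theorem 10 saves distance at the expense of time.

## 5. Case Study: One Goal per Agent

We return to equal gains and let each agent have a single goal. This is also the switching pattern within one round of the general LTL protocol of [1], when agents turn passive as soon as they are served.

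For $k\geq0$, write $k=\sum_{l\in B(k)}2^l$ in binary and set
$$Q_k(u)=\prod_{l\in B(k)}\big(1+u^{2^l}\big).$$
Its $k$ roots are distinct, lie on the unit circle, and differ from 1. Let $I_N$ be the instance that starts at 1 and has the roots of $Q_N$ as goals. If $N+1$ is a power of two, the points of $I_N$ are the vertices of a regular $(N+1)$-gon. We show that the team performs a binary countdown, crossing a diameter at every other step.

**Theorem 11.** *With one goal per agent, $\mathrm{SCH}\le N\cdot\mathrm{OPT}$. Conversely, take any regular instance sufficiently close to $I_N$, and any $r>0$. For every sufficiently small $\rho$ and then every sufficiently small $\varepsilon$,*
$$\mathrm{SCH}>N\qquad\text{and}\qquad\mathrm{OPT}<2\pi.$$
*Every agent also travels farther than $N$.*

*Proof.* A schedule has $N$ segments, each no longer than the diameter of the instance. The diameter is at most OPT, which proves the first claim. Going once around the circle shows that $\mathrm{OPT}<2\pi$ near $I_N$.

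By Lemma 2, it remains to examine the ideal run. Label the points of a nearby instance by their positions in $I_N$. We prove by downward induction on $k$ that, when $k$ goals remain and the team is at the point labeled $\zeta$, the remaining labels are the roots of $Q_k(u/\zeta)$. This holds for $k=N$. For the inductive step, rotate so that $\zeta=1$.

Let $q=2^j$ be the largest power of two dividing $k$. Then $Q_k(u)=R(u^q)$, where $R=Q_{k/q}$ and $k/q$ is odd.

We claim that $R'>0$ on $[-1,1]$. On $[0,1]$ this holds because $R$ has nonnegative coefficients and $R'(0)=1$. For $0\le s<1$, the identity $\prod_{l\geq0}(1+s^{2^l})=1/(1-s)$ gives
$$\frac d{ds}\ln R(-s)\le-\frac1{1-s}+\sum_{l\geq1}\frac{2^ls^{2^l-1}}{1+s^{2^l}}=-\frac1{1+s}<0.$$
Finally, $-1$ is a simple root of $R$. This proves the claim.

Since $R$ is real and locally conformal along $[-1,1]$, this interval is open and closed in $R^{-1}([0,R(1)])$. Hence the star
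$$T=\{u:\ u^q\in[-1,1]\}$$
is open and closed in the compact set $Z=Q_k^{-1}([0,Q_k(1)])$. The roots of $Q_k$ in $T$ are exactly the solutions of $u^q=-1$.

By (N1), for a sufficiently small perturbation the next orbit lies in any prescribed neighborhood of $Z$. The orbit is connected and starts near $1\in T$, so it stays near $T$. It therefore ends at a goal whose label $\xi$ satisfies $\xi^q=-1$. For this label,
$$Q_k(\xi u)=(1-u^q)\prod_{l\in B(k),\,l>j}\big(1+u^{2^l}\big)=(1-u)\,Q_{k-1}(u).$$
The second equality uses $1-u^q=(1-u)\prod_{l<j}(1+u^{2^l})$. Removing the goal just served leaves the roots of $Q_{k-1}(u/\xi)$, which completes the induction.

When $k$ is odd, $q=1$ and $\xi=-1$, so the step joins antipodal labels. There are $\lceil N/2\rceil$ such steps, and the other steps have positive length. The polygon through the labels is thus longer than $N$. There are finitely many possible orders, so the same holds for all regular instances close enough to $I_N$. The bound on the distance travelled follows as in Theorem 9. ∎

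## 6. Conclusion and Future Work

For a common start and small $\varepsilon$, the order chosen by the controller of [1] has worst-case ratio $\Theta(N^3)$ for finite plans and $\Theta(N)$ for single goals. The nearest-goal rule guarantees $O(N)$ and $O(\log N)$, respectively. Graded gains recover a linear ratio for finite plans without communication.

For equal gains, our upper bounds concern the service order. We have not determined the exact order of the length of the curved trajectory, which may be larger. It also remains open how the exponent 3 changes when the goal force decays faster than the inverse distance.
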